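# Bagging of Cross-Validated Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bourel and Cugliari proved that bagged histograms, frequency polygons and kernel density estimators are $L^2$-consistent when the bandwidth is deterministic. We treat the algorithm in which the bandwidth is cross-validated on every bootstrap sample, with resamples of any size $m\le n$. For each estimator we find the critical ratio $m/n$ beyond which consistency is lost. For the histogram we also determine the risk. Bagging alone, with no randomization of the grid, improves its rate from $n^{-2/3}$ to $n^{-11/15+o(1)}$, and this exponent is exact.

**keywords**: density estimation, bagging, cross-validation, histogram, frequency polygon, kernel density estimator, rate of convergence.

## 1 Introduction

The histogram, the frequency polygon and the kernel estimator are the usual tools for estimating a density $f$ on the line. For a smooth $f$, the mean integrated squared error (MISE) is at best of order $n^{-2/3}$ for the first and $n^{-4/5}$ for the other two. All three depend on a bandwidth $h$, often chosen by least-squares cross-validation (Rudemo, 1982; Bowman, 1984; Stone, 1984).

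Bagging (Breiman, 1996) averages an estimator over bootstrap samples. Bourel and Ghattas (2012) applied it to histograms. Bourel and Cugliari (2018) applied it to the three estimators, obtaining BagHist, BagFP and BagKDE, and proved that their pointwise mean squared errors tend to zero when $h\to0$ and $nh\to\infty$. Their proof takes $h$ deterministic. Their algorithm, however, recomputes $h$ on each resample, and their experiments do so by cross-validation. The difference matters: with a deterministic $h$ bagging can only increase the risk, and with a cross-validated $h$ it interacts with the ties in the resample. That ties can drive a cross-validated kernel bandwidth to zero was observed by Silverman (1986, Section 3.4.3).

Averages of histograms are known to converge faster than one histogram when the grids are shifted or randomized independently of the data (Scott, 1985; Bourel, Fraiman and Ghattas, 2014; Hang, 2019; see Arlot and Genuer, 2014, for regression). Less is known when the variability comes only from refitting. Bühlmann and Yu (2002) obtain gains in the constant for thresholding rules and stumps, and Biau, Cérou and Guyader (2010) give rates for the bagged nearest neighbour rule. Hall and Robinson (2009) and Barreiro-Ures et al. (2021) bag the cross-validated bandwidth, which stabilizes it without changing the rate of the estimator. The closest work concerns aggregated hold-out. It satisfies oracle inequalities (Maillard, Arlot and Lerasle, 2021), and for trigonometric density estimators it can beat the best model by a constant factor (Maillard, 2020; see also Maillard, 2021).

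In this work we analyze the algorithm with cross-validation inside each resample of size $m$.

- The three estimators are consistent, pointwise and in MISE, for every bounded density when $m/n$ stays below an explicit constant $\rho^*$. Above it they are inconsistent, unless the search is restricted to $h\gg1/n$ (Theorem 1).
- Below its threshold, we determine the MISE of BagHist. The best rate is exactly $n^{-11/15+o(1)}$, a power of $n$ better than the best histogram chosen with knowledge of $f$ (Theorem 2 and Corollary 1).
- The ordinary bootstrap $m=n$ is the critical case for BagHist. With $B$ resamples and a search down to $h=1/n$, its MISE is $2/3+4/(3B)+o(1)$ (Theorem 3).

The gain comes from the roughness of the cross-validation criterion of a histogram. Its minimizer is spread over about $m^{1/4}$ integers, whose sawtooth biases are nearly orthogonal. Averaging therefore lowers the squared bias from $m^{-2/3}$ to $m^{-11/12}$, while the variance is of order $m^{1/3}/n$. The instability of the location of a maximum of many nearly independent variables is a familiar idea, called chaos by Chatterjee (2014).

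Section 2 fixes the notation. Section 3 contains the three theorems and their proofs, Section 4 compares BagHist with the best histogram, and Section 5 concludes. The auxiliary results are proved in the Appendix.

## 2 Some density estimators

Let $\mathcal L=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a bounded density $f$ on $\mathbb R$, and let $X$ have density $f$. We take $h=1/D$ with $D$ a positive integer, and write the three estimators as
$$\hat f_D(x)=\frac1n\sum_{i=1}^nK_D(x,X_i),\qquad K_D(x,y)=D\,k(Dx,Dy).$$
Each has three associated constants:
$$r=\int k(u,v)^2\,du,\qquad k_0=\int_0^1k(u,u)\,du,\qquad \rho^*=\frac r{2k_0-r}.$$

- *Histogram.* Here $k(u,v)=\mathbf 1\{\lfloor u\rfloor=\lfloor v\rfloor\}$, so $r=k_0=1$ and $\rho^*=1$.
- *Frequency polygon.* Here $k(u,v)=(1-|u-\lfloor v\rfloor-\frac12|)_+$, so $r=2/3$, $k_0=3/4$ and $\rho^*=4/5$.
- *Kernel density estimator.* Here $k(u,v)=K(u-v)$, where $K$ is a bounded symmetric density, nonincreasing on $[0,\infty)$. Then $r=\int K^2$ and $k_0=K(0)$, and $\rho^*<1$ unless $K$ is uniform. The Gaussian kernel has $\rho^*=1/(2\sqrt2-1)\approx0.547$.

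In all cases $k$ integrates to one in each variable, and $k(u,v)\le\kappa(|u-v|)$ for a bounded, nonincreasing, integrable $\kappa$. Hence the integral operator $K_D$ and its adjoint $K_D^\top$ are contractions of $L^2$ and of $L^\infty$. Put $f_D=K_Df$ and $b_D=f_D-f$. Then $b_D\to0$ in $L^2$ and at the continuity points of $f$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(dx)$. A subscript $f$ or $f\otimes f$ indicates that this weight is used.

For the exact risk of BagHist we assume:

**(S)** On each interval $(j,j+1)$, $j\in\mathbb Z$, $f$ is $C^2$ and $|f|+|f'|+|f''|\le a_j$, where $\sum_j a_j<\infty$.

We then put $R=\int f'^2$. Seven of the eight test densities of Bourel and Cugliari satisfy (S), and the first five have $R>0$.

## 3 Bagging of estimators

> **Algorithm.** Fix integers $D_{\max}\le m\le n$ and $B\ge1$. For $b=1,\dots,B$, independently:
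>
> 1. draw $X_1^*,\dots,X_m^*$ from $\mathcal L$ with replacement, and let $\hat f^*_{b,D}$ be the estimator built on them;
> 2. let $\hat D_b$ be the smallest minimizer over $\{1,\dots,D_{\max}\}$ of
> $$\mathrm{CV}(D)=\|\hat f^*_{b,D}\|^2-\frac2{m(m-1)}\sum_{\nu\ne\nu'}K_D(X^*_\nu,X^*_{\nu'}).$$
>
> **Output:** $\hat f^{\rm bag}=B^{-1}\sum_b\hat f^*_{b,\hat D_b}$.

For $m=n$ this is the algorithm of Bourel and Cugliari, with leave-one-out least squares as the form of cross-validation. If step 2 is replaced by a deterministic $D$, conditioning on $\mathcal L$ gives
$$\mathbb E(\hat f^{\rm bag}(x)-f(x))^2=b_D(x)^2+\Big(\frac1n+\frac{n-1}{nmB}\Big)\operatorname{Var}K_D(x,X).$$
This identity contains their theorem. It also shows that any benefit of bagging must come from step 2.

Throughout, $m\to\infty$, $D_{\max}\to\infty$, and
$$m/n\to\rho\in[0,1],\qquad D_{\max}/m\to\gamma\in[0,1].$$
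The number $B$ may depend on $n$ in any way. Let $e_b=\hat f^*_{b,\hat D_b}-f$, and let $\mathbb E^*,\mathbb P^*$ denote conditioning on $\mathcal L$. The $e_b$ are conditionally i.i.d., so
$$\mathrm{MISE}=\mathbb E\|\hat f^{\rm bag}-f\|^2=\frac1B\,\mathbb E\|e_1\|^2+\Big(1-\frac1B\Big)\mathbb E\|\mathbb E^*e_1\|^2.\tag{1}$$

Put $\ell=\log m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-A})$ for every $A$. We intersect polynomially many such events without comment. All losses are $O(m^2)$, so the exceptional events contribute $O(m^{-A})$ to the risks. The letters $c,C$ denote positive constants independent of $n,m,B,D$.

For one resample we drop the index $b$. Let $W_i$ be the number of times $X_i$ is drawn, and put
$$w_i=\frac{W_i}m,\qquad t_i=\frac{W_i(W_i-1)}{m(m-1)},\qquad \tau=\sum_it_i,\qquad s=\sum_iw_i^2=\frac1m+\frac{m-1}m\tau .$$
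By Lemma 1, w.o.p.
$$\max_iW_i\le\ell,\qquad\tau=1/n+O(\ell^2m^{-3/2}).\tag{2}$$
The weights are independent of $\mathcal L$. When we use concentration inequalities, we condition on weights satisfying (2).

For a function $g$, let $\bar g=g-\mathbb Eg(X)$. For a kernel $H$, let $\bar H$ be obtained by centring in both variables. Define
$$L(g)=\sum_iw_i\bar g(X_i),\qquad U(H)=\sum_{i\ne j}w_iw_j\bar H(X_i,X_j).$$
Finally, put $\xi_D=\hat f_D-f_D$, $\xi^*_D=\hat f^*_D-f_D$, and $\Gamma(D,D')=\mathbb E\langle K_D(\cdot,X),K_{D'}(\cdot,X)\rangle$. Note that $\Gamma(D,D)=rD$.

### 3.1 $L^2$ consistency of the bagged estimators

**Theorem 1.** *Let $f$ be a bounded density, and let $\hat f^{\rm bag}$ be BagHist, BagFP or BagKDE.*

*(i) If $\rho<\rho^*$ or $\gamma=0$, then $\mathrm{MISE}\to0$, and $\mathbb E(\hat f^{\rm bag}(x)-f(x))^2\to0$ at every continuity point $x$ of $f$.*

*(ii) If $\rho>\rho^*$ and $\gamma>0$, then $\liminf\mathrm{MISE}>0$, and $\liminf\mathbb E(\hat f^{\rm bag}(x)-f(x))^2>0$ wherever $f(x)>0$.*

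**Proof.** We treat the three estimators together.

**(1) The criterion.** Let
$$M_D(y,z)=\langle K_D(\cdot,y),K_D(\cdot,z)\rangle-K_D(y,z)-K_D(z,y),\qquad \Delta_D=D\Big(rs-2\sum_it_ik(DX_i,DX_i)\Big).$$
Separating the pairs of draws of the same observation gives
$$\mathrm{CV}(D)=\Delta_D+\sum_{i\ne j}w_iw_jM_D(X_i,X_j)-\frac2{m-1}\sum_{i\ne j}w_iw_jK_D(X_i,X_j).$$
For a symmetric $H$ with $g(y)=\mathbb EH(y,X)$, the Hoeffding decomposition reads
$$\sum_{i\ne j}w_iw_jH(X_i,X_j)=\mathbb Eg(X)+2L(g)+U(H)+O(s\|g\|_\infty).$$
Together with Lemma 2, this shows that the last term of $\mathrm{CV}(D)$ is $O(1/m)$ w.o.p. For $H=M_D$ we have $g=K_D^\top b_D-b_D-f$ and $\mathbb Eg(X)=\|b_D\|^2-\|f\|^2$. Put $\mathrm{CV}_0=-\|f\|^2-2L(f)$, which does not depend on $D$. Then w.o.p., uniformly in $D\le m$,
$$\mathrm{CV}(D)=\mathrm{CV}_0+\|b_D\|^2+\Delta_D+2L(K_D^\top b_D-b_D)+U(M_D)+O(1/m).\tag{3}$$
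By Lemma 2,
$$|L(K_D^\top b_D-b_D)|\le C\Big(\frac{\|b_D\|^2}\ell+\frac{\ell^3}m\Big),\qquad|U(M_D)|\le \frac Cm\Big(\frac D\ell+\ell^6\Big).$$
Since $\sum t_i^2\le C\ell^2m^{-3}$, Hoeffding's inequality gives $\sum t_ik(DX_i,DX_i)=\tau\,\mathbb Ek(DX,DX)+o(1/m)$ w.o.p. Also $\mathbb Ek(DX,DX)\to k_0$ as $D\to\infty$, by the Riemann–Lebesgue lemma. We absorb the values $D\le\ell$ in the remainder and obtain, w.o.p. and uniformly,
$$\mathrm{CV}(D)-\mathrm{CV}_0=(1+o(1))\|b_D\|^2+(\theta+o(1))\frac Dm+O\Big(\frac{\ell^6}m\Big),\qquad\theta=r\Big(1-\frac\rho{\rho^*}\Big).\tag{4}$$

**(2) Consistency.** By Jensen's inequality we may take $B=1$. Compare $\hat D$ with $\min(D_{\max},\lfloor\sqrt m\rfloor)$ in (4). If $\theta>0$ or $\gamma=0$, we get a deterministic $\varepsilon_m\to0$ such that w.o.p.
$$\|b_{\hat D}\|^2+\hat D/m\le\varepsilon_m .$$
Lemma 2(c) then gives $\mathbb E\|\xi^*_{\hat D}\|^2\to0$, so $\mathrm{MISE}\to0$. Lemma 2(d) gives $\mathbb E\,\xi^*_{\hat D}(x)^2\to0$.

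It remains to control $b_{\hat D}(x)$ at a continuity point $x$. We know that $b_D(x)\to0$ as $D\to\infty$. For a fixed $D$, $\|b_D\|=0$ implies $b_D(x)=0$, because $f_D$ is right-continuous. Hence $\sup\{|b_D(x)|:\|b_D\|^2\le\varepsilon_m\}\to0$, which proves (i).

**(3) Inconsistency.** If $\theta<0$ and $\gamma>0$, comparing $\hat D$ with $D_{\max}$ in (4) gives
$$\mathbb P(\hat D\ge D_{\max}/2)\to1.\tag{5}$$
From now on we use only (5) and $\gamma\rho>0$.

By Lemma 2(d), $\hat f^*_{\hat D}(x)$ has a bounded second moment. Its expectation on $\{\hat D<D_{\max}/2\}$ therefore tends to zero. On the complement,
$$\hat f^*_{\hat D}(x)\le D_{\max}\sum_iw_i\,\kappa(D_{\max}|x-X_i|/2).$$
Let $E_a$ be the event that no observation lies within $a/n$ of $x$. Then $\liminf\mathbb P(E_a)\ge e^{-2a\|f\|_\infty}$. Given $E_a$, the last bound has mean at most $C\int_{aD_{\max}/(2n)}^\infty\kappa$. As $D_{\max}/n\to\gamma\rho>0$, this is eventually below $f(x)/2$ for a large fixed $a$.

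Thus $\mathbb E[\hat f^{\rm bag}(x)\mid E_a]\le f(x)/2+o(1)$. Jensen's inequality gives the pointwise claim, and Fatou's lemma gives the integrated one. ∎

### 3.2 The risk of BagHist

In the rest of Section 3, $K_D$ is the histogram kernel. It is an orthogonal projection, so $b_D\perp\xi_D^*$ and $b_D\perp\xi_D$.

**Theorem 2.** *Assume (S), $R>0$, $\rho<1$ and $D_{\max}/m^{1/3}\to\infty$. Let*
$$d=\Big(\frac R6\cdot\frac{mn}{n-m}\Big)^{1/3}.$$
*Then BagHist satisfies, uniformly in $B\ge1$,*
$$\mathrm{MISE}=(1+o(1))\,d\left\{\frac1B\Big(\frac3{2m}+\frac1{2n}\Big)+\Big(1-\frac1B\Big)\frac2{3n}\right\}+m^{-11/12+o(1)}.$$

The last term is positive and is both an upper and a lower estimate.

The proof separates the rough part of the criterion from its smooth part. For real $D>0$ let $T_D(y,z)=D(1-D|y-z|)_+$. For integer $D$ put
$$H_D=K_D-T_D,\qquad Y_D=2L(b_D)+U(H_D).$$
For the histogram, $M_D=-K_D$ and $K_D^\top b_D=0$, so (3) becomes
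$$\mathrm{CV}(D)=\mathrm{CV}_0+\|b_D\|^2+D(s-2\tau)-Y_D-U(T_D)+O(1/m).\tag{6}$$
Define
$$\alpha=\frac1{12}\int ff'^2,\qquad\beta=\frac13\int f^2,\qquad\sigma_D^2=\frac{4\alpha(1+\rho)}{mD^2}+\frac{2\beta(1+\rho)^2D}{m^2},\qquad\omega=\sqrt{1-e^{-\rho}}<1.$$
The next result, proved in the Appendix, says that the maxima of the $Y_D/\sigma_D$ behave like those of independent standard normal variables.

**Proposition 1.** *Assume (S), and consider values of $D$ in $[cm^{1/3},m]$, where $\sigma_D^2\asymp D/m^2$.*

*(a) Let $J$ be a set of at least $m^c$ such integers, with gaps at least $\ell$. Suppose that $D/D_0\to1$ uniformly on $J$, for some sequence $D_0$. For every $\varepsilon>0$, w.o.p.*
$$\max_{D\in J}Y_D\ge(1-\varepsilon)\,\sigma_{D_0}\sqrt{2\log|J|}.$$

*(b) Fix $y>0$. Uniformly in $D$ and $D'$, with superscripts denoting two resamples,*
$$\mathbb P\big(Y_D\ge\sigma_D\sqrt{2y\ell}\big)\le m^{-y+o(1)},$$
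$$\mathbb P\big(Y^{(1)}_D\ge\sigma_D\sqrt{2y\ell},\ Y^{(2)}_{D'}\ge\sigma_{D'}\sqrt{2y\ell}\big)\le m^{-2y/(1+\omega)+o(1)}.$$

**Proof of Theorem 2.** Note that $d\asymp m^{1/3}$ and $\sigma_d\asymp m^{-5/6}$.

**(1) Where $\hat D$ lies.** Since $R>0$, no $b_D$ vanishes. Lemma 3(a) then gives $\|b_D\|^2\asymp D^{-2}$ for all $D\ge1$. Comparing $\hat D$ with $\lceil d\rceil$ in (4) shows that $\hat D\asymp m^{1/3}$ w.o.p. In that range, (2), (6) and Lemma 3(a) give
$$\mathrm{CV}(D)=\mathrm{CV}_0+\varphi(D)-Y_D-U(T_D)+O(1/m),\qquad\varphi(D)=\frac R{12D^2}+D\Big(\frac1m-\frac1n\Big).$$
The function $\varphi$ is minimal at $d$, and $\varphi(D)-\varphi(d)\asymp m^{-4/3}(D-d)^2$. By Lemma 2, $|Y_D|+|U(T_D)|\le C\ell m^{-5/6}$ w.o.p. Hence w.o.p.
$$\hat D\in\mathcal I=\{D\in\mathbb N:|D-d|\le\Lambda\},\qquad\Lambda=\ell\, m^{1/4}.$$

**(2) No value of $\hat D$ is likely.** Lemmas 2(b) and 3(c) give $U(T_D)=U(T_d)+o(\sigma_d)$ on $\mathcal I$, w.o.p. Let $J$ be the set of multiples of $\lceil\ell\rceil$ within $m^{1/4}$ of $d$. On $J$ we have $\varphi-\varphi(d)=O(\sigma_d)$. Since $\hat D$ minimizes the criterion,
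$$Y_{\hat D}\ge\max_{D\in J}Y_D-O(\sigma_d).$$
Now $|J|=m^{1/4+o(1)}$. By Proposition 1(a), for each $y<1/4$ we have $Y_{\hat D}\ge\sigma_{\hat D}\sqrt{2y\ell}$ w.o.p. Proposition 1(b) gives
$$\max_{D,D'\in\mathcal I}\mathbb P(\hat D_1=D,\hat D_2=D')\le m^{-\frac1{2(1+\omega)}+o(1)}.\tag{7}$$
There are $m^{1/4+o(1)}$ pairs in $\mathcal I^2$ at distance at most $\ell$. As $\omega<1$, it follows that
$$\mathbb P(|\hat D_1-\hat D_2|\le\ell)\to0.\tag{8}$$

**(3) One resample.** Step (1) and Lemmas 2(c) and 3(a) give
$$\mathbb E\|e_1\|^2\sim\frac R{12d^2}+d\Big(\frac1m+\frac1n\Big)=d\Big(\frac3{2m}+\frac1{2n}\Big).\tag{9}$$

**(4) The average over resamples.** Let $p_D=\mathbb P^*(\hat D=D)$. Then
$$\mathbb E^*e_1=\sum_Dp_Db_D+\sum_Dp_D\xi_D+\eta,\qquad\eta=\mathbb E^*\big[\hat f^*_{\hat D}-\hat f_{\hat D}\big].\tag{10}$$

*(A) The selection term.* Given $\mathcal L$, take $g$ with $\|g\|=1$. Then $\langle g,\hat f^*_D-\hat f_D\rangle$ is the centred average of the $m$ i.i.d. variables $K_Dg(X^*_\nu)$. They are bounded by $\sqrt D\le\sqrt m$. Their second moment is
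$$\int(K_Dg)^2\hat f_D\le\|\hat f_D\|_\infty\le3\|\hat f_m\|_\infty,$$
where $\hat f_m$ is the histogram of $\mathcal L$ with bin width $1/m$. Bernstein's inequality and a union bound over $D$ yield
$$\langle g,\eta\rangle\le\mathbb E^*\max_{D\le m}|\langle g,\hat f^*_D-\hat f_D\rangle|\le C\Big(\sqrt{\ell\|\hat f_m\|_\infty/m}+\ell/\sqrt m\Big).$$
The function $\hat f_m$ is the average of the histograms of all subsets of $\mathcal L$ of size $m$. By convexity and Lemma 1(b), $\mathbb E\|\hat f_m\|_\infty\le C\ell$. Taking the supremum over $g$ gives
$$\mathbb E\|\eta\|^2\le C\ell^2/m.\tag{11}$$
This argument is valid for every $m\le n$.

*(B) The variance term.* Apply Lemma 2(c) with the weights $1/n$. By (8) and Lemma 3(b), $\Gamma(\hat D_1,\hat D_2)/d\to2/3$ in probability, and this ratio is bounded when $\hat D_1,\hat D_2\in\mathcal I$. Therefore
$$\mathbb E\Big\|\sum_Dp_D\xi_D\Big\|^2=\mathbb E\langle\xi_{\hat D_1},\xi_{\hat D_2}\rangle=(1+o(1))\frac{2d}{3n}+O(m^{-2}).$$

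*(C) The cross term.* For $D,D'\in\mathcal I$, $\langle b_D,\xi_{D'}\rangle$ is a centred average of $n$ variables bounded by $C/d$. By Hoeffding's inequality,
$$|\mathbb E\langle b_{\hat D_1},\xi_{\hat D_2}\rangle|\le\frac{C\ell}{d\sqrt n}+O(m^{-2})\le\frac{Cd}{n\ell}+\frac{C\ell^3}m .$$

*(D) The bias term.* Put $\mathcal B=\mathbb E\|\sum_D p_Db_D\|^2=\mathbb E\langle b_{\hat D_1},b_{\hat D_2}\rangle$.

If $\rho>0$, then (8) and Lemma 3(b) give $\mathcal B=o(d^{-2})=o(d/n)$. In this case $\ell^3/m$ and $m^{-11/12+o(1)}$ are also $o(d/n)$.

If $\rho=0$, we claim that $\mathcal B=m^{-11/12+o(1)}$. Let $\psi(u)=\{u\}-\frac12$, where $\{u\}$ is the fractional part.

*Upper bound.* Parseval's identity gives Franel's classical formula
$$\int_0^1\psi(Dx)\psi(D'x)\,dx=\frac{\gcd(D,D')^2}{12DD'}.$$
We have $\omega=0$ and $\mathbb E\,p_Dp_{D'}=\mathbb P(\hat D_1=D,\hat D_2=D')$. Lemma 3(a), periodicity and (7) thus give
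$$\mathcal B\le d^{-2}m^{-1/2+o(1)}\sum_{D,D'\in\mathcal I}\frac{\gcd(D,D')^2}{DD'}+Cd^{-4}.$$
The diagonal contributes $O(\Lambda)$ to the sum. Off the diagonal, the gcd is an integer $j\le2\Lambda$, and at most $(4\Lambda/j)^2$ pairs have gcd $j$. These terms contribute $O(\Lambda^3/d^2)=o(\Lambda)$. Hence $\mathcal B\le m^{-2/3-1/2+1/4+o(1)}=m^{-11/12+o(1)}$.

*Lower bound.* Choose a non-integer rational $x_0$ with $f'(x_0)\ne0$, and let $Q$ be its denominator. Put
$$t=\frac1{4\pi^2Q^2\Lambda},\qquad g(x)=\sin\big(2\pi Qd(x-x_0)\big)\mathbf 1_{[x_0,x_0+t]}(x).$$
For $D\in\mathcal I$, the function $\sin(2\pi QDx)=\sin(2\pi QD(x-x_0))$ differs from $g$ by at most $2\pi Q\Lambda t$ on $[x_0,x_0+t]$. Since $\int_0^1\psi(u)\sin(2\pi Qu)\,du=-1/(2\pi Q)$, we get
$$\int\psi(Dx)g(x)\,dx\le-\frac t{2\pi Q}+\pi Q\Lambda t^2+O(1/d)=-\frac t{4\pi Q}+O(1/d).$$
Now $t\to0$ and $td\to\infty$. By Lemma 3(a), $\operatorname{sign}(f'(x_0))\langle b_D,g\rangle\ge ct/d$ for all $D\in\mathcal I$.

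With probability tending to one, $\sum_{D\notin\mathcal I}p_D\le m^{-2}$. Since $\|g\|^2\le t$, we then have $\|\sum p_Db_D\|^2\ge ct/d^2$. So $\mathcal B\ge c\,m^{-11/12}/\ell$, which proves the claim.

In both cases, (11) and the cross term are negligible compared with $d/n+\mathcal B$. Therefore
$$\mathbb E\|\mathbb E^*e_1\|^2=(1+o(1))\frac{2d}{3n}+m^{-11/12+o(1)}.$$
Insert this and (9) into (1). For $B\ge2$ the factor $1-1/B$ lies in $[\frac12,1]$. For $B=1$ the term $m^{-11/12+o(1)}$ is negligible compared with (9). ∎

### 3.3 BagHist with the ordinary bootstrap

When $m=n$, the ties cancel the variance penalty in (4), since $\theta=0$. The outcome is then decided by the fluctuations $Y_D$.

**Theorem 3.** *Assume (S), $m=n$ and $\gamma>0$. Then $\hat D/D_{\max}\to1$ in probability, and BagHist satisfies*
$$\mathrm{MISE}=\gamma\Big(\frac23+\frac4{3B}\Big)+o(1).$$
*Its pointwise mean squared error stays away from zero wherever $f(x)>0$.*

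**Proof.** Let $\sigma=\sigma_{D_{\max}}\asymp n^{-1/2}$.

**(1) The smooth terms are negligible.** Lemma 1(a) gives $D_{\max}|s-2\tau|=O_P(\sigma)$.

To bound $U(T_D)$, cut $(0,D_{\max}]$ into $\lceil1/\varepsilon\rceil$ equal intervals. At each of their right endpoints, $U(T_D)$ has variance $O(\sigma^2)$. By Lemma 3(c), Lemma 2(b) with $x=2\ell$, and a union bound, $U(T_D)$ varies by at most $C\sqrt{\varepsilon\ell}\,\sigma$ on each interval, with probability tending to one. As $\varepsilon$ is arbitrary, (6) becomes
$$\mathrm{CV}(D)=\mathrm{CV}_0+\|b_D\|^2-Y_D+o_P(\sigma\sqrt\ell),\quad\text{uniformly in }D\le D_{\max}.$$

**(2) The selected value.** Apply Proposition 1(a) to the multiples of $\lceil\ell\rceil$ in $[(1-1/\ell)D_{\max},D_{\max}]$. There are $n^{1-o(1)}$ of them, so
$$Y_{\hat D}-\|b_{\hat D}\|^2\ge(1-o_P(1))\,\sigma\sqrt{2\ell}.$$
For $D\le\sqrt n$, Lemma 2 gives $Y_D-\|b_D\|^2=o(\sigma)$ or less, w.o.p. These values are thus excluded.

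For $\sqrt n\le D\le(1-\varepsilon)D_{\max}$ we have $\sigma_D^2\le(1-\varepsilon+o(1))\sigma^2$. Proposition 1(b) with $y=1+\varepsilon$ and a union bound exclude these values too. Hence $\hat D/D_{\max}\to1$ in probability.

Now use the joint bound of Proposition 1(b) with $y$ close to $1$. There are $n^{1+o(1)}$ pairs at distance at most $\ell$, and $2/(1+\omega)>1$. So (8) holds here as well.

**(3) The risk.** We have $\mathbb E\|b_{\hat D}\|^2\to0$. Lemma 2(c) gives $\mathbb E\|e_1\|^2\to2\gamma$. From (8), (10), (11) and Lemmas 2(c) and 3(b) we get $\mathbb E\|\mathbb E^*e_1\|^2\to2\gamma/3$. Formula (1) gives the MISE. Since (5) holds, step (3) of the proof of Theorem 1 gives the pointwise claim. ∎

Theorems 1 and 3 settle the case $m=n$. *The algorithm is consistent if and only if the smallest bandwidth $h_{\min}=1/D_{\max}$ offered to cross-validation satisfies $nh_{\min}\to\infty$.* This holds for every bounded density for BagFP and for BagKDE with a non-uniform kernel, and under (S) for BagHist.

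## 4 Reduction of MISE due to aggregation

Assume (S) and $R>0$. Our benchmark is the best histogram of the full sample, with $D$ chosen knowing both the data and $f$. Lemma 3(a) and Lemma 2(c), with $m=n$ and weights $1/n$, give
$$\mathrm{OR}_n=\mathbb E\min_{D\le n}\|\hat f_D-f\|^2\sim\frac32\Big(\frac R6\Big)^{1/3}n^{-2/3}.$$

**Corollary 1.** *Under the assumptions of Theorem 2, BagHist has the following properties.*

*(i) If $m=\lceil n^{4/5}\rceil$ and $B\ge n^{1/5}$, then $\mathrm{MISE}=n^{-11/15+o(1)}$. Every choice of $m$ and $B$ has $\mathrm{MISE}\ge n^{-11/15+o(1)}$.*

*(ii) If $0<\rho<1$ and $B\to\infty$, then*
$$\frac{\mathrm{MISE}}{\mathrm{OR}_n}\to\frac49\Big(\frac\rho{1-\rho}\Big)^{1/3}.$$
*The limit is below $1$ exactly when $\rho<729/793$.*

*(iii) If $\rho=1/2$ and $B$ is fixed, the ratio tends to $\frac49+\frac{17}{9B}$. It is below $1$ for $B\ge4$.*

**Proof.** By Theorem 2, $\mathrm{MISE}\ge cm^{1/3}/n+m^{-11/12+o(1)}$. The first term gives the lower bound in (i) when $m\ge n^{4/5}$, and the second gives it otherwise. The other statements follow by substitution. ∎

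The choices in (i), with $D_{\max}=m$, require no knowledge of $f$. With $B=\lceil n^{1/5}\rceil$, the total number of resampled points is asymptotic to $n$.

## 5 Conclusions

We have extended the consistency theorem for BagHist, BagFP and BagKDE to bandwidths cross-validated on each resample, and located the resample size at which it fails. For the histogram, the instability of cross-validation is useful: it lets bagging improve the rate from $n^{-2/3}$ to $n^{-11/15+o(1)}$. The matching lower bound shows that, for $\rho<1$, this mechanism does not reach the rate $n^{-4/5}$ of kernel estimators.

We have not identified the factor $m^{o(1)}$ in Theorem 2, nor treated the boundary $\rho=\rho^*$ for BagFP and BagKDE. The multivariate case is also left open.

## A Additional results

### Resampling weights and concentration

**Lemma 1.** *(a) The bounds (2) hold w.o.p., and $\tau=1/n+O_P(m^{-3/2})$.*

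*(b) Given at most $m$ independent observations from $f$, w.o.p. no cell $[j/m,(j+1)/m)$ contains more than $\ell$ of them.*

**Proof.** Let $q=\lceil\ell\rceil$. Then $\mathbb P(\max W_i\ge q)\le n\binom mqn^{-q}\le m/q!$, which is $O(m^{-A})$ for every $A$. The same union bound over the cells gives $m\|f\|_\infty^{q-1}/q!$ in (b).

The number $\binom m2\tau$ of tied pairs is a sum of pairwise independent indicators of mean $1/n$. Chebyshev's inequality gives the $O_P$ bound. Given the past, the $\nu$-th draw creates on average $(\nu-1)/n$ new tied pairs. It creates at most $\ell$ as long as no count has reached $q$. Azuma's inequality for the stopped martingale gives a deviation of at most $\ell^2\sqrt m$ w.o.p. ∎

Say that a kernel $H$ has *size* $D\ge1$ if $|H|\le CD$ and $\mathbb E|H(y,X)|+\mathbb E|H(X,y)|\le C$ for all $y$. Then $\bar H$ also has size $D$, and $\|H\|^2_{f\otimes f}\le CD$. The kernels $K_D,M_D,T_D,H_D$ have size $D$.

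**Lemma 2.** *Let $N\ge m$. Define $L,U,s$ with deterministic weights satisfying $0\le w_i\le\ell/N$ and $s\le3/N$.*

*(a) For bounded $g$, w.o.p. $|L(g)|\le C(\ell\|g\|_f/\sqrt N+\ell^3\|g\|_\infty/N)$.*

*(b) Let $H$ have size $D\le N$, and let $1\le x\le\ell^2$. With probability at least $1-Ce^{-x}$,*
$$|U(H)|\le C\big(\|H\|_{f\otimes f}\sqrt x+\ell^6\big)/N.$$
*In particular, $|U(H)|\le C(\ell\sqrt D+\ell^6)/N$ w.o.p.*

*Suppose also that $\sum w_i=1$, and put $\xi_D^w=\sum w_iK_D(\cdot,X_i)-f_D$.*

*(c) W.o.p., for all $D'\le D\le m$,*
$$\langle\xi^w_D,\xi^w_{D'}\rangle=s\,\Gamma(D,D')+O\big((D/\ell+\ell^6)/N\big).$$

*(d) For all $x\in\mathbb R$ and $D_1\ge1$, $\mathbb E\max_{D\le D_1}\xi^w_D(x)^2\le CD_1/N$.*

**Proof.** Part (a) is Bernstein's inequality.

(b) We may symmetrize $H$. We use Theorem 3.3 of Giné, Latała and Zinn (2000), with the decoupling inequality of de la Peña and Montgomery-Smith (1995). For bounded symmetric kernels $h_{ij}=h_{ji}$ that are centred in each variable, these give
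$$\mathbb P\Big(\Big|\sum_{i\ne j}h_{ij}(X_i,X_j)\Big|>C\big(A_1x^{1/2}+A_2x+A_3x^{3/2}+A_4x^2\big)\Big)\le Ce^{-x}.$$
Here $A_1^2=\sum\|h_{ij}\|_{f\otimes f}^2$, $A_2$ is the norm of the operator $(h_{ij})$ on $L^2(f)^n$, $A_3^2=\sup_{i,y}\sum_j\mathbb Eh_{ij}(y,X)^2$, and $A_4=\max\|h_{ij}\|_\infty$.

Take $h_{ij}=w_iw_j\bar H$ for $i\neq j$. Then $A_1\le s\|H\|_{f\otimes f}$, and $A_2\le Cs$ by Schur's test. Also $A_3^2\le C\ell^2D/N^3$ and $A_4\le C\ell^2D/N^2$. This proves (b).

(c) The kernel $H(y,z)=\langle K_D(\cdot,y),K_{D'}(\cdot,z)\rangle$ has size $D$, and
$$\langle\xi_D^w,\xi_{D'}^w\rangle=U(H)+\sum_i w_i^2\bar H(X_i,X_i).$$
By Hoeffding's inequality, the last sum is $s(\Gamma(D,D')+O(1))+O(\ell^2DN^{-3/2})$ w.o.p. Now use (b), $D\le N$, and $\ell^2\sqrt D\le D/\ell+\ell^5$.

(d) Let $V(t)$ be the supremum of $|L(\mathbf 1_I)|$ over intervals $I\subset[x-t,x+t]$. Symmetrization and Doob's inequality, applied to the ordered points, give $\mathbb EV(t)^2\le Ct/N$. Grouping the values of $D$ dyadically gives
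$$\Big(\mathbb E\max_{D\le D_1}D^2V(t/D)^2\Big)^{1/2}\le\sum_{j\ge0}2^{-j}D_1\big(\mathbb EV(2^{j+1}t/D_1)^2\big)^{1/2}\le C\sqrt{tD_1/N}.$$
For the histogram and the frequency polygon, $|\xi^w_D(x)|\le DV(2/D)$. For the kernel estimator, let $t_a$ be the half-length of the interval $\{K>a\}$. Then $|\xi^w_D(x)|\le D\int_0^{K(0)}V(t_a/D)\,da$, and $\int_0^{K(0)}\sqrt{t_a}\,da\le\sqrt{K(0)/2}$. Minkowski's inequality concludes. ∎

### Histograms with different numbers of bins

**Lemma 3.** *Assume (S), and let $K_D$ be the histogram kernel.*

*(a) We have $b_D(x)=-D^{-1}f'(x)\psi(Dx)+O(a_{\lfloor x\rfloor}D^{-2})$ and $\|b_D\|^2=R/(12D^2)+O(D^{-3})$. As $D\to\infty$, $D^2\|b_D\|_f^2\to\alpha$ and $D^{-1}\|H_D\|^2_{f\otimes f}\to\beta$.*

*(b) If $D\to\infty$, $D'/D\to1$ and $|D-D'|\to\infty$, then*
$$|\langle b_D,b_{D'}\rangle|+|\langle b_D,b_{D'}\rangle_f|=o(D^{-2}),\qquad\langle H_D,H_{D'}\rangle_{f\otimes f}=o(D),\qquad\Gamma(D,D')\sim\tfrac23D.$$

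*(c) For real $1\le D\le D'$, $\|T_D-T_{D'}\|^2_{f\otimes f}\le C(D'-D)^2/D'$.*

**Proof.** No bin has an integer in its interior. Taylor's formula on each bin gives the statements about $b_D$ in (a).

Under the assumptions of (b), $|jD+j'D'|\to\infty$ for every fixed nonzero $(j,j')\in\mathbb Z^2$. By the Riemann–Lebesgue lemma and Weyl's approximation argument,
$$\int g(y)F(Dy,D'y)\,dy\to\int g\cdot\iint_{[0,1]^2}F$$
for $g\in L^1$ and $F$ periodic and Riemann integrable. The choice $F(u,u')=\psi(u)\psi(u')$ gives the first claim of (b).

Next substitute $z=y+t/D$. Then $K_D(y,z)=D\chi(Dy,t)$, where $\chi(u,t)=\mathbf 1\{0\le\{u\}+t<1\}$ and $\int_0^1\chi(u,t)\,du=(1-|t|)_+$. In the integrals below, replacing $tD'/D$ by $t$ and $f(y+t/D)$ by $f(y)$ costs $o(D)$. The latter uses the continuity of translations in $L^1$.

Since $\int(1-|t|)_+^2dt=2/3$, we obtain $\Gamma(D,D')\sim2D/3$. In the same way, the $f\otimes f$ inner products $\langle K_D,K_{D'}\rangle$, $\langle K_D,T_{D'}\rangle$ and $\langle T_D,T_{D'}\rangle$ are all equivalent to $\frac23D\int f^2$. The last two equivalences also hold for $D'=D$, whereas $\|K_D\|^2_{f\otimes f}\sim D\int f^2$. Expanding $H_D=K_D-T_D$ completes (a) and (b).

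For (c), if $D'\le2D$ use $|T_D-T_{D'}|\le(D'-D)\mathbf 1\{|y-z|\le1/D\}$. Otherwise bound the two squared norms by $CD'$. ∎

### The maximum of nearly orthogonal martingales

Step (2) of the proof of Theorem 2 needs a lower bound on a maximum that fails with probability smaller than any power of $m$. The next lemma provides it. Its proof combines Lindeberg's method with a smoothed maximum, a device used for example by Chernozhukov, Chetverikov and Kato (2013).

**Lemma 4.** *Let $m^c\le|J|\le m$. For $D\in J$, let $Z^D=\sum_{i\le n}z_i^D$ be a sum of martingale differences for a common filtration $(\mathcal F_i)$. Let $\delta=\delta_m\to0$, and let $0\le v_i\le q_i\le\delta/\ell$ be numbers with $\sum v_i=1$ and $\sum q_i\le C$. Suppose there are events $A_i\in\mathcal F_{i-1}$, whose intersection holds w.o.p., such that on $A_i$, for all $D,D'\in J$,*
$$|z_i^D|\le\delta/\sqrt\ell,\qquad\big|\mathbb E_{i-1}z_i^Dz_i^{D'}-v_i\mathbf 1_{D=D'}\big|\le\delta q_i .$$
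*Then for every $\varepsilon\in(0,1)$, w.o.p. $\max_DZ^D\ge(1-\varepsilon)\sqrt{2\log|J|}$.*

**Proof.** Put $a=(1-\varepsilon/2)\sqrt{2\log|J|}$ and $\lambda=(2/\varepsilon)\sqrt{\log|J|}$. With $G$ standard normal, define
$$\phi(x)=\frac1{1+e^{-\lambda(x-a)}},\qquad u(x,t)=\mathbb E\phi(x+\sqrt{1-t}\,G).$$
Then $0<u\le1$, $\partial_tu=-\frac12\partial_x^2u$, and $|\partial_x^ju|\le C\ell^{j/2}u$ for $j\le4$. Let
$$\Phi_i=\sum_{D\in J}u\Big(\sum_{j\le i}z^D_j,\ \sum_{j\le i}v_j\Big).$$
Initially $\Phi_0\ge\frac12|J|\,\mathbb P(G\ge a)\ge m^{c'}$ for some $c'>0$.

Work on $A_i\cap\{\Phi_{i-1}\ge\ell\}$. Let $\pi_D$ be the $D$-th summand of $\Phi_{i-1}$ divided by $\Phi_{i-1}$. Because $u\le1$, we have $\pi_D\le1/\ell$. During step $i$, each summand changes by at most a bounded factor. Taylor's formula therefore gives, for $\zeta=\Phi_i/\Phi_{i-1}-1$,
$$\zeta=\sum_D\pi_D\Big[\mu_Dz_i^D+\mu'_D\big((z_i^D)^2-v_i\big)+O\big(\ell^{3/2}|z_i^D|^3+\ell^{3/2}|z_i^D|v_i+\ell^2v_i^2\big)\Big].$$
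The coefficients are $\mathcal F_{i-1}$-measurable, with $|\mu_D|\le C\sqrt\ell$ and $|\mu_D'|\le C\ell$. The assumptions and $\sum\pi_D^2\le1/\ell$ yield
$$|\zeta|\le C\delta,\qquad|\mathbb E_{i-1}\zeta|\le C\delta\ell q_i,\qquad\mathbb E_{i-1}\zeta^2\le C(1+\delta\ell)q_i .$$
Hence, for every fixed $p>0$,
$$\mathbb E_{i-1}(1+\zeta)^{-p}\le1+C_p(1+\delta\ell)q_i.$$

Let $S$ be the first $i$ such that $\Phi_i<\ell$, or $A_{i+1}$ fails, or $i=n$. Iterating the last bound gives $\mathbb E\Phi_S^{-p}\le m^{-c'p+o(1)}$. As $p$ is arbitrary, Markov's inequality shows that w.o.p. $S=n$ and $\Phi_n\ge1$.

Some $D$ then satisfies $1/|J|\le\phi(Z^D)\le e^{\lambda(Z^D-a)}$. So $Z^D\ge a-\lambda^{-1}\log|J|\ge(1-\varepsilon)\sqrt{2\log|J|}$. ∎

### Proof of Proposition 1

Condition on the weights, and let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. Then
$$Y_D=\sum_i2w_i\,g_i^D(X_i),\qquad g_i^D=\bar b_D+\sum_{j<i}w_j\bar H_D(\cdot,X_j),$$
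is a sum of martingale differences. At most $m$ indices have $w_i>0$, and only these enter the union bounds below.

**(1) Increments.** By Lemma 1(b) and (2), w.o.p. every interval of length $2/D$ has total weight at most $C\ell^2/D$. Since $|\bar H_D(x,y)|\le CD\,\mathbf 1\{|x-y|\le1/D\}+C$, we get $\|g_i^D\|_\infty\le C\ell^2$. The increments of $Y_D/\sigma_D$ are then $O(\ell^3m^{-1/6})$.

**(2) Conditional covariances.** These equal $4w_i^2\langle g_i^D,g_i^{D'}\rangle_f$. Suppose that either $D'=D$, or $D'/D\to1$ and $|D-D'|\ge\ell$. Let $s_i=\sum_{j<i}w_j^2$, and expand the inner product into three parts.

- The term $\langle\bar b_D,\bar b_{D'}\rangle_f$ is $\alpha D^{-2}\mathbf 1_{D=D'}+o(D^{-2})$, by Lemma 3. Here $\mathbb Eb_D(X)=-\|b_D\|^2$ is negligible, and $D^{-2}=O(D/m)$.
- The two cross terms are weighted sums of independent centred variables bounded by $C/D$. W.o.p. they are $O(\ell/(D\sqrt m))=o(D/m)$.
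- The last term is $\sum_{j,j'<i}w_jw_{j'}\Psi(X_j,X_{j'})$, where $\Psi(y,z)=\langle\bar H_D(\cdot,y),\bar H_{D'}(\cdot,z)\rangle_f$. This kernel has size $D$ and is centred in each variable. Its off-diagonal part is $o(D/m)$ w.o.p., by Lemma 2(b). By Hoeffding's inequality, its diagonal part is $s_i(\langle H_D,H_{D'}\rangle_{f\otimes f}+O(1))+O(\ell^2Dm^{-3/2})$ w.o.p.

Using Lemma 3 once more, we have w.o.p. and uniformly
$$\langle g_i^D,g_i^{D'}\rangle_f=(\alpha D^{-2}+\beta Ds_i)\mathbf 1_{D=D'}+o(D/m).$$
Let $v_i^D$ be the numbers $4w_i^2(\alpha D^{-2}+\beta Ds_i)$, normalized to sum to one. The normalizing constant is $(1+o(1))\sigma_D^2$, because $s\sim(1+\rho)/m$ and $\sum w_i^2s_i\sim s^2/2$. Also $v_i^D\le q_i:=Cmw_i^2\le C\ell^2/m$, and $\sum q_i\le C$.

The estimates on $g_i^D$ in steps (1) and (2) define $\mathcal F_{i-1}$-measurable events $A_i$. Lemma 4, with $v_i=v_i^{D_0}$, proves (a).

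**(3) Upper tails.** Freedman's (1975) inequality states that a martingale with increments at most $\delta'$ exceeds $t$, while its predictable variation is at most $V$, with probability at most $\exp\{-t^2/(2V+2\delta't/3)\}$. Stop $Y_D/\sigma_D$ before the first failure of an $A_i$, and take $V=1+o(1)$ and $t=\sqrt{2y\ell}$. This gives the first bound in (b).

For the second, let $v_i^{(1)},v_i^{(2)}$ be the normalized variances for the two resamples. The predictable variation of $Y_D^{(1)}/\sigma_D+Y_{D'}^{(2)}/\sigma_{D'}$ is w.o.p. at most
$$2+2\sum_i\sqrt{v_i^{(1)}v_i^{(2)}}+o(1)\le2+2\Big(\sum_{i:\,W_i^{(2)}>0}v_i^{(1)}\Big)^{1/2}+o(1).$$
Given the first set of weights, the last sum has mean $1-(1-1/n)^m\to\omega^2$. Changing one draw of the second resample changes it by at most $C\ell^2/m$. By the bounded differences inequality, it equals $\omega^2+o(1)$ w.o.p. Freedman's inequality with $V=2+2\omega+o(1)$ and $t=2\sqrt{2y\ell}$ completes the proof. ∎
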